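# Transformers take averages! A short proof of representational collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the representational collapse theorem of Barbero et al.: if positional encodings decay with distance, then repeating the last token of a long prompt barely changes the final representation of a decoder-only Transformer. The proof needs no estimate on the softmax. Once a constant coordinate is appended to the values, each layer is a continuous function of the current token and a plain average, and the averages at the last two positions nearly agree in almost every term. The argument treats all layers alike, is uniform over prompts, and needs continuity rather than Lipschitz bounds. It also identifies the bounded encodings that force collapse, and the optimal rate.

## 1 Introduction

Language models built on the decoder-only Transformer [1] predict each new token from a single vector, the representation of the last position at the last layer. Two prompts that lead to nearly the same vector receive nearly the same prediction, even when they call for different answers.

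Barbero et al. [2] exhibited such pairs and used them to explain failures at counting and copying. Their main theorem, *representational collapse* (Theorem 4.2, formally Theorem B.3), compares a prompt with the same prompt after its last token is repeated. If the tokens are bounded and the positional encodings decay, the two final representations approach each other as the prompt grows.

Their proof compares two attention distributions. One lemma shows that a single softmax weight vanishes. A second shows that two softmax vectors are close in total variation, by first comparing their partition functions. These are combined for the first layer, and the remaining layers are left to an induction.

In this work, we do not compare attention distributions at all. We postpone the division by the partition function and treat it as part of the token-wise update. What remains of attention is an unweighted average.

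Our contributions are the following:

- A self-contained proof of the collapse theorem, consisting of a change of notation and one short induction (Section 4, Appendix A.1).
- As a by-product, a necessary and sufficient condition on bounded positional encodings, with matching upper and lower rates (Section 5, Appendix A.2). The main proof does not depend on this part.

## 2 Background

We use the Pre-LN Transformer of [2], with a fixed number $L$ of layers. Token $i$ has representation $v_i^{(\ell)}\in\mathbb R^d$ at layer $\ell$, and each pair $j\le i$ has a positional encoding $p_{ij}\in\mathbb R^s$. Writing $v_i=v_i^{(\ell)}$, a layer computes

$$
z_i=v_i+\frac{\sum_{j\le i}e^{k(v_i,v_j,p_{ij})}\,\mathrm{norm}_1(v_j)}{\sum_{j\le i}e^{k(v_i,v_j,p_{ij})}},
\qquad
v_i^{(\ell+1)}=z_i+\psi\big(\mathrm{norm}_2(z_i)\big). \tag{1}
$$

The query and key projections are absorbed into the score $k$, and the value projection into $\mathrm{norm}_1$. All four maps may depend on the layer. The output is $y_i=\mathrm{norm}_3(v_i^{(L)})$. Throughout, $\|\cdot\|$ is the $L_1$ norm.

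As in [2], the encodings are bounded. They *decay* if $\sup_{i-j\ge r}\|p_{ij}\|\to0$ as $r\to\infty$. The scores, MLPs and normalisations are continuous. This assumption is implicit in [2], and Section 3.2 shows that the theorem is false without it. It holds for standard components, including LayerNorm and RMSNorm with their usual positive stabilising constant.

**Existing theory on collapse.** The closest work is [2], from which we keep the use of causality and the induction on layers. Hahn [3] showed that changing one token has an $O(1/n)$ effect at the other positions under unmasked soft attention. Pasten et al. [4] proved a continuity theorem for causal models, also without Lipschitz assumptions. It compares prompts of equal length, so it does not give the comparison between lengths $n$ and $n+1$. Yona et al. [5] and Hu et al. [6] proved convergence for prompts dominated by one repeated token or block.

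**Estimates on the softmax.** Veličković et al. [7] showed that attention weights are of order $1/n$ in every layer. We borrow their way of carrying compact sets through the network. Xiang [8, Lemma 4] gives a short total variation bound for the softmax by differentiating along a path. Our proof uses neither estimate.

**Attention as a ratio.** Handling the numerator and denominator of attention separately is a familiar device. It underlies linear attention [9], and Hu et al. [6] write both as Cesàro averages and prove that these converge on periodic prompts. On arbitrary prompts the averages need not converge. Our observation is that collapse only requires two consecutive averages to be close, which can be read off term by term.

## 3 Motivating Examples

The following one-layer examples, all with $d=1$, show the mechanism and the role of the hypotheses.

### 3.1 Averaging

Take $k=0$ and let $\mathrm{norm}_1$ be the identity. Attention then returns the running mean $m_i$ of the tokens, and

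$$m_{n+1}-m_n=\tfrac1n\,(v_{n+1}-m_{n+1}).$$

For bounded tokens this is $O(1/n)$, whether or not the means converge. The general proof adds just one sum to this identity.

### 3.2 Escaping collapse

*Without decay.* We adapt [2, Proposition B.4]. Take identity normalisations, $\psi=0$, scores $k=p_{ij}=(-1)^{i-j}$, and tokens $v_j=(-1)^j$ for $j\le n$, with $n$ even. At position $n$, positive tokens have weight $e$ and negative tokens have weight $e^{-1}$, so attention returns $\tanh 1$. At position $n+1$ these weights are swapped, and the result tends to $-\tanh 1$.

*Without continuity.* The same scores arise from the decaying encoding $p_{ij}=(-1)^{i-j}/(i-j+1)$ with $k=\operatorname{sign}(p_{ij})$.

A discontinuous normalisation can also prevent collapse. Take $k=0$, let $\psi$ be the identity, and let both normalisations be $\operatorname{sign}$, which is RMSNorm without its stabilising constant. Let the prompt have $n=4r+1$ tokens, of which $r$, including the last, equal $\frac12$ and the rest equal $-\frac12$. Then $z_n=-1/(2n)$ and $z_{n+1}=1/(n+1)$, so the final representations differ by more than $2$.

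## 4 Representational Collapse

The softmax couples all positions through its denominator. However, the denominator is just the numerator with every value replaced by $1$. We therefore let token $j$ send token $i$ the *message*

$$e^{k(v_i,v_j,p_{ij})}\,\big(\mathrm{norm}_1(v_j),\,1\big).$$

The mean of these messages determines the attention output: divide its first part by its last coordinate. This gives the following description, stated formally as Lemma A.1.

**Lemma 4.1 (Informal).** *A Transformer layer is a message-passing layer with mean aggregation.*

By causality, the computation on the shorter prompt is contained in the computation on the longer one. So we only need to compare positions $n$ and $n+1$ of a single run. They start with the same representation. If they are close at some layer, each distant token sends them nearly the same message, and the nearby tokens are too few to affect a mean. They are therefore close at the next layer. The formal statement and complete proof are in Theorem A.2.

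**Theorem 4.2 (Representational collapse, informal).** *If the encodings decay, the effect of repeating the last token tends to zero with the length, uniformly over prompts with a given bound on their tokens.*

**Comparison with the original proof.** Lemmas B.1 and B.2 of [2] and the comparison of partition functions are no longer needed. Our induction also covers two points that the original argument leaves to the reader. First, Lemma B.2 concerns two fixed sequences, whereas a whole row of attention scores changes with $n$. Second, the two queries are equal in the first layer, but in later layers they are only close.

## 5 Collapse and Positional Encodings

The proof uses decay only to ensure that $p_{n+1,j}$ is close to $p_{nj}$ for most $j$. This suggests measuring an encoding by

$$\rho_n=\frac1n\sum_{j\le n}\|p_{n+1,j}-p_{nj}\|.$$

This quantity governs collapse exactly, as Proposition A.3 shows.

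**Proposition 5.1 (Informal).** *A bounded encoding forces collapse in every Transformer if and only if $\rho_n\to0$. For locally Lipschitz components the gap is $O(\rho_n+1/n)$, and one layer already attains this order.*

The rate is thus $1/n$ without encodings, and also for relative encodings that are constant beyond some distance.

**Rotary encodings.** Barbero et al. leave a precise treatment of RoPE [10] to future work. For RoPE, $\rho_n$ is a positive constant, and our lower bound uses an ordinary rotary dot-product head. The theorem therefore does not extend to RoPE on arbitrary prompts. This is consistent with the collapse on repetitive prompts found in [2, 5, 6], since our prompts are chosen to follow the rotation.

## 6 Conclusion and Future Work

We derived representational collapse from the fact that two averages of bounded terms are close when most of their terms are close. The same argument gives the exact condition on bounded encodings and the optimal dependence on the length. Our constants may grow rapidly with the depth and the size of the scores. Estimating them for trained models would help predict the length at which collapse reaches machine precision.

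## Appendix A: Proofs

### A.1 Representational Collapse

We first rewrite the layer. Let $H=\mathbb R^d\times(0,\infty)$.

**Lemma A.1.** *For each layer there are continuous maps $f:\mathbb R^d\times\mathbb R^d\times\mathbb R^s\to H$ and $g:\mathbb R^d\times H\to\mathbb R^d$ such that*

$$
v_i^{(\ell+1)}=g(v_i,m_i),\qquad m_i=\frac1i\sum_{j\le i}f_{ij},\qquad f_{ij}=f(v_i,v_j,p_{ij}).
$$

*Proof.* Put $f(x,y,p)=e^{k(x,y,p)}(\mathrm{norm}_1(y),1)$ and $g(x,(a,t))=z+\psi(\mathrm{norm}_2(z))$, where $z=x+a/t$. The factor $1/i$ cancels in $a/t$, leaving (1). ∎

**Theorem A.2 (Representational collapse).** *Fix a Transformer as in Section 2 with decaying encodings, and let $R,\epsilon>0$. There is an $n_0$ such that the following holds for all $n\ge n_0$. If $v^{(0)}$ is any sequence of $n$ tokens of norm at most $R$, and $v^{*(0)}$ is obtained by repeating its last token, then*

$$\big\|v_n^{(L)}-v_{n+1}^{*(L)}\big\|<\epsilon\qquad\text{and}\qquad\|y_n-y^*_{n+1}\|<\epsilon .$$

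*Proof.* By causality, the two runs agree at positions $1,\dots,n$ in every layer. We therefore consider only the longer run and drop the stars. Below, $o(1)$ means tending to zero as $n\to\infty$, uniformly over prompts. We prove by induction on $\ell$ that

1. all $v_i^{(\ell)}$ lie in a compact set $K$ that is independent of $n$ and of the prompt;
2. $v_{n+1}^{(\ell)}-v_n^{(\ell)}=o(1)$.

Both hold for $\ell=0$. Assume them for $\ell$, and let $P$ be a closed ball containing the encodings.

The set $f(K\times K\times P)$ is compact, so it lies in a compact box $M\subset H$. This box contains all the messages $f_{ij}$, and hence their means. The compact set $g(K\times M)$ then gives claim 1 for $\ell+1$.

For claim 2, expanding $(n+1)m_{n+1}-nm_n$ gives

$$
m_{n+1}-m_n=\frac1n\sum_{j\le n}\big(f_{n+1,j}-f_{nj}\big)+\frac1n\big(f_{n+1,n+1}-m_{n+1}\big). \tag{2}
$$

For $j\le n-\sqrt n$, the triples $(v_{n+1},v_j,p_{n+1,j})$ and $(v_n,v_j,p_{nj})$ differ by $o(1)$ uniformly in $j$, by claim 2 and decay. Since $f$ is uniformly continuous on $K\times K\times P$, the corresponding brackets in (2) are uniformly $o(1)$. At most $\sqrt n+2$ brackets remain, each of norm at most $\operatorname{diam}M$. Hence $m_{n+1}-m_n=o(1)$. Uniform continuity of $g$ on $K\times M$ now gives $g(v_{n+1},m_{n+1})-g(v_n,m_n)=o(1)$, which is claim 2 for $\ell+1$.

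The case $\ell=L$ is the first assertion. The second follows because $\mathrm{norm}_3$ is uniformly continuous on compact sets. ∎

**Variants.** The same proof covers three variations of the setting.

- With $h$ heads, concatenate their messages and replace $H$ by $H^h$.
- Decay may instead be imposed on the scores, so that $k(x,y,p_{ij})$ converges as $i-j\to\infty$, uniformly for bounded $x,y$. For $j\le n-\sqrt n$, replacing $v_{n+1}$ by $v_n$ and then $p_{n+1,j}$ by $p_{nj}$ still changes the message by $o(1)$.
- Normalisations without a stabilising constant are allowed on prompts for which their denominators stay above a fixed $\eta>0$. Replacing each denominator by its maximum with $\eta$ makes the map continuous and leaves these runs unchanged.

### A.2 Collapse and Positional Encodings

For a given Transformer and token bound $R$, let $\Delta_n$ be the supremum of $\|v_n^{(L)}-v_{n+1}^{*(L)}\|$ over prompts of length $n$.

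**Proposition A.3.** *Suppose that $\|p_{ij}\|\le B$ for all $j\le i$, with no assumption of decay.*

*(a) If $\rho_n\to0$, then $\Delta_n\to0$.*

*(b) If the maps in (1) are locally Lipschitz, then $\Delta_n=O(\rho_n+1/n)$.*

*(c) There is a one-layer Transformer with smooth components for which, with $R=s+1$ and all $n\ge3$,*

$$\Delta_n\ge\frac{e^{-3B}}{16}\Big(\rho_n+\frac1n\Big).$$

*If $\rho_n\not\to0$, this Transformer also fails to collapse along the prefixes of a single infinite sequence, with a fixed repeated token.*

*Proof.* (a) At most $n\sqrt{\rho_n}$ indices $j$ satisfy $\|p_{n+1,j}-p_{nj}\|>\sqrt{\rho_n}$. In the proof of Theorem A.2, set these indices aside instead of those with $j>n-\sqrt n$.

(b) The maps $f$ and $g$ are now Lipschitz on the compact sets above, whose construction did not use decay. By (2), the gaps $\delta_\ell=\|v_{n+1}^{(\ell)}-v_n^{(\ell)}\|$ satisfy

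$$\delta_{\ell+1}\le C_\ell\,(\delta_\ell+\rho_n+1/n),$$

with $C_\ell$ independent of $n$ and of the prompt. Since $\delta_0=0$, the bound follows.

(c) Take $d=1+s$ and write vectors as $x=(x_0,x')$. Use identity normalisations, $\psi=0$, and the score $k(x,y,p)=x_0\langle y',p\rangle$.

Given $n$, choose $\sigma_j\in\{\pm1\}^s$ with $\langle\sigma_j,p_{n+1,j}-p_{nj}\rangle=\|p_{n+1,j}-p_{nj}\|$. Let $J$ consist of $n$ together with either the odd or the even indices below $n$, whichever contribute more to $\rho_n$. Place the token $(1,\sigma_j)$ at each $j\in J$, and the token $0$ at the other $N$ positions. Then $N\ge\lfloor(n-1)/2\rfloor\ge n/4$.

The first coordinates of the two final representations are $1+S/(S+N)$ and $1+S^*/(S^*+N)$, where

$$
S=\sum_{j\in J}e^{\langle\sigma_j,p_{nj}\rangle},\qquad
S^*=\sum_{j\in J}e^{\langle\sigma_j,p_{n+1,j}\rangle}+e^{\langle\sigma_n,p_{n+1,n+1}\rangle}.
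$$

All exponents lie in $[-B,B]$, so the mean value theorem gives $S^*-S\ge e^{-B}(n\rho_n/2+1)$. Also $S+N\le ne^B$ and $S^*+N\le2ne^B$. Therefore

$$
\Delta_n\ge\frac{N(S^*-S)}{(S+N)(S^*+N)}\ge\frac{e^{-3B}}{16}\Big(\rho_n+\frac1n\Big).
$$

Now suppose that $\rho_n\not\to0$. Since only finitely many different tokens are used, we can choose lengths $n_1<n_2<\cdots$ whose prompts end in the same token, with $\inf_r\rho_{n_r}>0$ and $n_{r-1}/n_r\to0$. Start with the first prompt, and for each $r\ge2$ fill positions $n_{r-1}<j\le n_r$ from the $r$-th prompt. The prefix of length $n_r$ differs from the $r$-th prompt in only $o(n_r)$ positions, none of them the last. As there is one layer, this changes the two means, and hence the two final representations, by $o(1)$. The gap stays bounded away from zero. ∎

**Application to RoPE.** Here $p_{ij}$ consists of the blocks $\big(\cos((i-j)\theta_b),\,\sin((i-j)\theta_b)\big)$, one for each frequency $\theta_b$. Thus $\rho_n\ge2|\sin(\theta_1/2)|$, which is positive unless $\theta_1\in2\pi\mathbb Z$. If $U_\phi$ denotes planar rotation by $\phi$, the score in (c) equals

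$$\sum_b\big\langle U_{i\theta_b}(x_0,0),\;U_{j\theta_b}\,y'_b\big\rangle ,$$

where $y'_b$ is the $b$-th block of $y'$. This is a rotary dot product with linear query and key maps, as claimed in Section 5.
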